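# Null space gradient flows can be exponentially long on linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feppon, Allaire and Dapogny introduced the null space gradient flow as an alternative to slack variables for inequality constrained optimization. Their planar experiments suggest that the two methods reach the optimum along paths of similar length. We determine the worst-case length of the null space flow on linear programs, up to a constant factor in the exponent. We construct nondegenerate linear programs with at most $q$ constraints on which a feasible trajectory is $2^{\Omega(q)}$ times longer than the diameter of the feasible polytope; the factor can never exceed $2^q$. The construction also gives trajectories of length $2^{\Omega(d)}$ for strictly convex quadratic functions on the cube $[0,1]^d$. The linear programs are necessarily very ill-conditioned, since for integer data the factor is at most linear in the bit size. Finally, we show that for suitable linear programs, initial points and scalings of the constraints, either flow can be exponentially long while the other is almost a shortest path.

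**Keywords.** constrained optimization, gradient flows, null space method, path length, extended formulations, nonnegative rank.

**AMS Subject classifications.** 65K10, 90C05, 90C20, 52B05.

**Contents**

1. Introduction
2. The two flows in the case of affine constraints
3. A long polygonal curve with a small linear description
4. Exponentially long trajectories of the null space flow
5. Comparison with the method of slack variables
6. Conclusion and perspectives

## 1. Introduction

Dynamical systems offer a convenient way of solving optimization problems of the form

$$\min_{x\in\mathbb R^d} J(x)\quad\text{s.t.}\quad h_i(x)\le 0,\quad i=1,\dots,q. \tag{1.1}$$

The classical approach replaces each inequality with the equality $h_i(x)+\frac12z_i^2=0$ and applies the flow of Yamashita [20] in the variables $(x,z)$; see [19, 11]. Feppon, Allaire and Dapogny [9] dispense with the slack variables $z_i$. Their *null space gradient flow* reads

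$$\dot x=-\alpha_J\,\xi_J(x)-\alpha_C\,\xi_C(x), \tag{1.2}$$

where $-\xi_J$ is the projection of $-\nabla J$ onto the cone of feasible directions, and $-\xi_C$ corrects violated constraints.

In [9, Section 3.4], the two methods are compared through the total length $\int_0^\infty\|\dot x\|\,dt$ of their trajectories, which we denote by $S_{\rm null}$ and $S_{\rm slack}$. The flow (1.2) has the steepest admissible slope at every feasible point, and three test cases in the plane lead the authors to suggest that the two lengths may be comparable. It is natural to ask whether this local optimality yields any global guarantee, at least for convex problems and feasible initial points.

We make two contributions. The first one is a lower bound (Theorem 1). For an absolute constant $c_0>0$ and every large $q$, we construct a nondegenerate linear program with real coefficients and at most $q$ constraints, together with a strictly feasible initial point, such that

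$$S_{\rm null}\ \ge\ 2^{c_0q}\operatorname{diam}P,$$

where $P$ is the feasible polytope. Only the value of $c_0$ can be improved, because $S_{\rm null}\le 2^q\|x_0-x^*\|$ for any feasible initial point $x_0$ and any solution $x^*$ (Proposition 1). An exponential lower bound also holds for a strictly convex quadratic objective under the bound constraints $0\le x_i\le1$ alone.

The second contribution is a separation of the two methods (Theorem 2). On the above linear programs, a rescaling of the constraints, which has no effect on (1.2), makes the slack variable trajectory almost straight. On another family of linear programs, the roles are reversed. Hence neither length is bounded by the other up to a factor subexponential in $q$.

Several earlier works are related to ours. Manselli and Pucci [14] proved that steepest descent curves of quasiconvex functions have length at most $2^{O(d\log d)}$ times their diameter. Gupta, Balakrishnan and Ramdas [10] showed that, for unconstrained convex quadratics, the worst ratio of the length to the initial distance is of order $\sqrt d$. This is also their lower bound for general convex functions, and we have found no superpolynomial one in the literature.

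On a linear program, (1.2) is the steepest descent gravitational method of Chang and Murty [7] with a ball of radius zero, which may need exponentially many steps [16]. Counting steps says little about length, however: by Proposition 1, every family with integer data of polynomial bit size has a polynomial length ratio. Exponentially winding paths are also known for interior point methods, using either exponentially many redundant constraints [8] or doubly exponential coefficients [1]. Our hierarchy of scales is in the spirit of [1].

The main difficulty is to keep the number of constraints linear in the logarithm of the length. Small extended formulations of exponentially large polygons have been obtained from reflections [5, 12] and from deformed products [4]. We need to control a curve in growing dimension, and we proceed differently, through the nonnegative factorizations of Yannakakis [21]. The key step is to approximate the relevant matrix at all scales by a matrix of *bounded* rank. It borrows from Assouad's embedding theorem [3] the idea of letting distant scales share the same coordinates.

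Section 2 recalls the two flows and proves the upper bounds. Section 3 contains the construction, which Section 4 turns into optimization problems. The two methods are compared in Section 5, and Section 6 lists some open questions.

## 2. The two flows in the case of affine constraints

### 2.1. Notations and preliminaries

Throughout, $\mathbb R^d$ is Euclidean, $J$ is convex and of class $\mathcal C^1$, the $h_i$ are affine, and $P=\{x\mid h_i(x)\le0\text{ for all }i\}$ is nonempty and compact. We always assume the qualification condition of [9] on $P$: at every feasible point, the gradients of the saturated constraints are linearly independent.

**Definition 1.** Problem (1.1) is a *linear program* if $\nabla J=c$ is constant. It is then *nondegenerate* if it has a unique solution $x^*$, at which exactly $d$ constraints are saturated, all with positive Lagrange multipliers.

On $P$ the step $\xi_C$ vanishes, and $\alpha_J$ only affects the time scale, so we set $\alpha_J=1$. By [9, Section 3.3], $\xi_J(x)$ is the element of least norm in $\nabla J(x)+N_P(x)$, where $N_P(x)$ is the normal cone. It is also the orthogonal projection of $\nabla J(x)$ onto $\{\nabla h_i\mid i\in I\}^\perp$ for some set $I$ of saturated constraints.

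Thus (1.2) is the gradient flow of the sum of $J$ and the convex indicator of $P$. By the classical theory [6, Chapter III], it has a unique Lipschitz solution $x(t)\in P$ for every $x_0\in P$, the speed $\|\xi_J(x(t))\|$ is nonincreasing, and $\frac{d}{dt}J(x(t))=-\|\xi_J(x(t))\|^2$ almost everywhere. Convexity gives, for all $p\in P$,

$$J(x)-J(p)\le\langle\xi_J(x),x-p\rangle,\qquad\text{hence}\qquad \frac12\frac{d}{dt}\|x(t)-p\|^2\le J(p)-J(x(t)). \tag{2.1}$$

In particular $J(x(t))\to\min_PJ$. The flow is unchanged when the $h_i$ are multiplied by positive constants.

The slack variable flow [9, Section 3.2] is started from a strictly feasible $x_0$, with $z_i(0)=\sqrt{2|h_i(x_0)|}$. It stays on the manifold $h_i(x)+\frac12z_i^2=0$. Its velocity minimizes $\frac12\|\dot x\|^2+\frac12\|\dot z\|^2+\langle\nabla J,\dot x\rangle$ subject to $\langle\nabla h_i,\dot x\rangle+z_i\dot z_i=0$. Eliminating $\dot z$ yields

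$$\Big(\mathrm I+\sum_{i=1}^q\frac{\nabla h_i\nabla h_i^T}{2|h_i(x)|}\Big)\dot x=-\nabla J(x). \tag{2.2}$$

We define $S_{\rm slack}$ as the length of this curve $x(t)$. The matrix in (2.2) is the Hessian of

$$\varphi(x)=\tfrac12\|x\|^2+\tfrac12\sum_i|h_i(x)|\ln|h_i(x)|,$$

so that (2.2) is a Hessian gradient flow in the sense of [2]. For a linear program, its solution is

$$x(t)=\operatorname*{arg\,min}_{x\in P}\ \varphi(x)-\langle\nabla\varphi(x_0)-tc,\,x\rangle. \tag{2.3}$$

Indeed, this minimizer is strictly feasible because $r\ln r$ has slope $-\infty$ at $0$. It therefore satisfies $\nabla\varphi(x(t))=\nabla\varphi(x_0)-tc$, whose derivative is (2.2).

### 2.2. Upper bounds for the null space flow

**Proposition 1.** *Consider a linear program with a solution $x^*$. Let $x_0\in P$ and $D=\|x_0-x^*\|$.*

1. *It holds that $S_{\rm null}\le2^qD$.*
2. *If $c$ and the $\nabla h_i$ are nonzero integer vectors, then $S_{\rm null}\le\big(1+\ln\|c\|+\sum_i\ln\|\nabla h_i\|\big)D$.*

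*Proof.* Set $m(t)=\|\xi_J(x(t))\|$ and $f(t)=J(x(t))-J(x^*)$. Then $\dot f=-m^2$. By (2.1), $\|x(t)-x^*\|\le D$ and $f\le mD$.

(1) The speed $m$ takes at most $2^q$ values, each of them on an interval of time. If the value is positive, the length traveled on that interval is the decrease of $f$ divided by $m$, which is at most $D$.

(2) A nonzero value of $m^2$ is the Gram determinant of $(c,(\nabla h_i)_{i\in I})$ divided by that of $(\nabla h_i)_{i\in I}$. The numerator is a positive integer, so Hadamard's inequality gives $m\ge m_0:=\prod_{i=1}^q\|\nabla h_i\|^{-1}$. Therefore, for $D>0$,

$$S_{\rm null}\le\int_0^{\|c\|D}\frac{df}{\max(m_0,f/D)}=D\Big(1+\ln\frac{\|c\|}{m_0}\Big).\qquad\square$$

### 2.3. A tracking lemma

The following estimate, of a type familiar from sweeping processes [15], allows us to prescribe a trajectory without computing its active sets.

**Lemma 1.** *Let $\theta_0>\dots>\theta_L>\min_PJ$, let $\eta\ge0$, and let $p_0,\dots,p_L\in P$ satisfy $J(p_j)\le\theta_j$. Assume that for all $j<L$,*

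$$x\in P,\ J(x)\le\theta_j\ \Longrightarrow\ \langle p_{j+1}-p_j,\,x-p_j\rangle\ge-\eta .$$

*Then, for the null space flow started at $p_0$, there are times $t_0\le\dots\le t_L$ such that*

$$\|x(t_j)-p_j\|^2\le\sum_{i<L}\|p_{i+1}-p_i\|^2+2L\eta\qquad\text{for all }j.$$

*Proof.* Let $t_j$ be the first time at which $J(x(t))\le\theta_j$. It is finite, and $t_0=0$. On $[t_j,t_{j+1})$ we have $J(x(t))>J(p_{j+1})$, so the distance to $p_{j+1}$ does not increase, by (2.1). Thus

$$\|x(t_{j+1})-p_{j+1}\|^2\le\|x(t_j)-p_{j+1}\|^2\le\|x(t_j)-p_j\|^2+2\eta+\|p_{j+1}-p_j\|^2,$$

and the result follows by summation. $\square$

## 3. A long polygonal curve with a small linear description

We first define a curve in $[0,1]^{n+1}$ of length at least $(11/10)^n$. After each of its edges, the rest of the curve lies in the half-space ahead of that edge. Sections 3.2 and 3.3 then show that, with a suitable cost, $O(n)$ linear inequalities enforce all of these exponentially many half-spaces.

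### 3.1. Definition and properties of the curve

We fix the constants

$$\rho=\tfrac1{25},\qquad\delta=\tfrac54\rho=\tfrac1{20},\qquad\lambda=\tfrac54\delta=\tfrac1{16},\qquad g=\tfrac3{575},\qquad\kappa=\tfrac14\rho g .$$

They satisfy $22\rho+23g=1$. Consider the planar zigzag from $(0,0)$ to $(1,0)$ in which 23 horizontal segments of length $g$ alternate with 22 slanted segments of length $\delta$. The $b$-th slanted segment has direction $u_b=(\frac45,(-1)^{b-1}\frac35)$, and we parameterize it by

$$T_b(x)=T_b(0)+\delta x\,u_b,\qquad x\in[0,1].$$

We also set $T_0\equiv(0,0)$ and $T_{23}\equiv(1,0)$. The zigzag lies in $[0,1]\times[0,\frac35\delta]$, and any two of its directions have a positive inner product.

As in von Koch's construction, we replace each slanted segment with a small copy of the zigzag, but we use a new dimension at every generation.

**Definition 2.** The integers $1,\dots,22$ are called *digits*.

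1. A *word* is a sequence $s=(s_0,s_1,\dots)$ made of finitely many digits, then one letter $0$ or $23$, then zeros. Trailing zeros may be omitted, and $\mathbf 0=(0)$. Words are ordered lexicographically. The shift is $\sigma s=(s_1,s_2,\dots)$, and $\mathcal W_n$ is the set of words with at most $n$ digits.
2. A *link* is one of the following 24 pairs of words $\beta=(\beta^-,\beta^+)$:
$$\big((0),(1,0)\big),\qquad\big((b,23),(b+1,0)\big)\ \text{ for a digit } b,\qquad\big((0),(23)\big).$$
The last one is the *final* link.
3. An *edge of depth $l$* is a sequence $e=(e_0,\dots,e_l)$ made of $l$ digits followed by a link. Its endpoints are the words $e^\pm=(e_0,\dots,e_{l-1},e_l^\pm)$. The set $\mathcal E_n$ consists of the edges of depth $l<n$ with a nonfinal link and those of depth $n$ with the final link.

By induction on $n$, the pairs $(e^-,e^+)$ with $e\in\mathcal E_n$ are exactly the pairs of consecutive words in $\mathcal W_n$. For an edge $e$ of depth $l$ and a word $s$, let $r=r(e,s)$ be the first index $i<l$ with $s_i\ne e_i$, and let $r=l$ if there is none.

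The vertices $\gamma(s)=(\gamma_0(s),\gamma_1(s),\dots)$ of the curve are defined by $\gamma(\mathbf 0)=0$ and

$$\gamma(a,s)=\big(T_a(\gamma_0(s)),\ \delta\gamma_1(s),\ \delta\gamma_2(s),\dots\big),$$

where $T_a$ supplies the first two coordinates. Then

$$0\le\gamma_0\le1,\qquad0\le\gamma_j\le\tfrac35\delta^j\quad(j\ge1). \tag{3.1}$$

If two words share their first $w$ letters, their values of $\gamma_0$ differ by at most $\rho^w$. For $s\in\mathcal W_n$, the coordinates of index $j>n$ vanish, and we regard $\gamma(s)$ as a point of $[0,1]^{n+1}$.

For a digit $b$, we have $\gamma(b,s)=\gamma(b,\mathbf 0)+\delta U_b\gamma(s)$, where $U_b(x_0,x_1,\dots)=(x_0u_b,x_1,\dots)$ is a linear isometry. Hence the polygon through the points $\gamma(s)$, $s\in\mathcal W_n$, taken in increasing order, has length at least

$$(22\delta)^n=(11/10)^n. \tag{3.2}$$

For an edge $e$ of depth $l$, the vector $\gamma(e^+)-\gamma(e^-)$ is a positive multiple of

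$$v_e:=(5/4)^l\,U_{e_0}\cdots U_{e_{l-1}}(1,0,\dots).$$

The coordinates of $v_e$ are $1$ at index $0$, $\pm\frac35(\frac54)^j$ at the indices $1\le j\le l$, and zero afterwards. We study the quantity

$$W(e,s):=\langle v_e,\gamma(s)-\gamma(e^+)\rangle .$$

It satisfies $W(e,e^+)=0$ and $W(e,e^-)=-\ell_e$, where $\ell_e=\lambda^l$ if the link is final and $\ell_e=g\lambda^l$ otherwise. For a digit $b$ and a link $\beta$, set

$$G(b,s):=\tfrac54\big\langle u_b,\,T_{s_0}(\gamma_0(\sigma s))-T_b(\gamma_0(\sigma s))\big\rangle,\qquad G(\beta,s):=\gamma_0(s)-\gamma_0(\beta^+).$$

Note that $|G|\le2$, and that $G(b,s)=0$ when $s_0=b$.

**Lemma 2.** *Let $e$ be an edge of depth $l$, let $s$ be a word, and let $r=r(e,s)$.*

1. *It holds that $W(e,s)=\sum_{i=0}^l\lambda^iG(e_i,\sigma^is)$. In particular $|W(e,s)|\le3\lambda^r$.*
2. *If $s>e^+$, then $W(e,s)\ge4\kappa\lambda^r$.*

*Proof.* (1) The case $l=0$ is the definition. Otherwise write $e=(b,e')$, so that $v_e=\frac54U_bv_{e'}$, and split

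$$\gamma(s)-\gamma(e^+)=\big[\gamma(s)-\gamma(b,\sigma s)\big]+\delta U_b\big[\gamma(\sigma s)-\gamma(e'^+)\big].$$

Only the first two coordinates of the first bracket can be nonzero. This gives $W(e,s)=G(b,s)+\lambda W(e',\sigma s)$, and the formula follows by induction. Its terms with $i<r$ vanish, whence the bound.

(2) Removing the common prefix divides $W$ by $\lambda^r$, so we may assume $r=0$.

If $l>0$, then $s_0>b:=e_0$. The part of the zigzag joining a point of $T_b$ to a point of $T_{s_0}$ contains a full horizontal segment, and all its directions have a positive inner product with $u_b$. The first two coordinates thus contribute at least $\frac54\cdot\frac45g=g$ to $W$. By (3.1), the others contribute at least $-\frac9{25}\sum_{j\ge2}\lambda^j=-\frac3{2000}$. It remains to note that $g-\frac3{2000}>\rho g=4\kappa$.

If $l=0$, then $e^+=(a,0)$ for a digit $a$, since no word exceeds $(23)$. When $s_0>a$, we have $W\ge\rho$. When $s_0=a$, we have $\sigma s\ne\mathbf 0$ and $W=\rho\gamma_0(\sigma s)\ge\rho g$. $\square$

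### 3.2. Approximation by a matrix of bounded rank

The rank of $W$ on $\mathcal E_n\times\mathcal W_n$ grows with $n$. Nevertheless, $W$ has a minorant of bounded rank which is accurate at every scale.

**Proposition 2.** *There exist a finite-dimensional space $\mathcal H$ of real functions on words, and a function $K(e,s)$ defined for all edges and words, with the following properties.*

1. *If $f\in\mathcal H$ and $b$ is a digit, then $s\mapsto f(b,s)$ belongs to $\mathcal H$. Moreover $K(e,\cdot)\in\mathcal H$ for every $e$.*
2. *$K(e,e^\pm)=W(e,e^\pm)$.*
3. *If $s\notin\{e^-,e^+\}$ and $r=r(e,s)$, then $\frac12\kappa\lambda^r\le W(e,s)-K(e,s)\le2\kappa\lambda^r$.*

*Proof.* Fix integers $k\ge w\ge2$ such that

$$\rho^{w-1}\le\kappa/8,\qquad24\cdot4^{-k}\lambda^{-w}\le\kappa/4 .$$

All congruences below are modulo $k$, and all summation indices are nonnegative.

Let $[s]$ be the word obtained from $s$ by replacing all letters after the first $w$ with zeros. For a digit $b$, let $\chi(b,s)$ be the indicator of $s_0\ne b$. For a link $\beta$, let $\chi(\beta,s)$ be the indicator of $s\notin\{\beta^-,\beta^+\}$; it depends only on $s_0$ and $s_1$. For $\beta$ a digit or a link, define

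$$\widehat G(\beta,s):=G(\beta,[s])-\kappa\chi(\beta,s),\qquad\Gamma(\beta,s):=\widehat G(\beta,s)-\widehat G(\beta,\mathbf 0).$$

Then $\Gamma(\beta,s)$ depends only on the first $w$ letters of $s$, vanishes at $s=\mathbf 0$, and satisfies $|\Gamma|\le5$. We adopt the conventions $\Gamma(0,\cdot)=\Gamma(23,\cdot)=0$, and $e_i=0$ for $i>l$. Set

$$K(e,s):=\sum_{i=0}^l\lambda^i\widehat G(e_i,\sigma^is)+X(e,s)+Y(e,s),$$

where the two corrections are the finite sums

$$X(e,s):=\sum_{i<j,\ i\equiv j}4^{-i-j}\big[\Gamma(e_i,\sigma^js)-\Gamma(s_i,\sigma^js)\big],$$

$$Y(e,s):=\sum_{i>j,\ i\equiv j}4^{-i-j}\big[\Gamma(e_i,\sigma^js)-\Gamma(e_i,\sigma^je^-)\big].$$

Their purpose is to complete the diagonal sum into a product.

(1) For a residue $\nu$ modulo $k$ and a digit or link $\beta$, let

$$\Phi_{\nu,\beta}(s):=\sum_{j\equiv\nu}4^{-j}\Gamma(\beta,\sigma^js),\qquad\Psi(s):=\sum_{i<j,\ i\equiv j}4^{-i-j}\Gamma(s_i,\sigma^js).$$

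Let $\mathcal H$ be spanned by these finitely many functions and by all functions of the first $w$ letters. It is stable under prefixing, because

$$\Phi_{\nu,\beta}(b,s)=\mathbf 1_{\nu\equiv0}\,\Gamma(\beta,(b,s))+\tfrac14\Phi_{\nu-1,\beta}(s),\qquad\Psi(b,s)=\tfrac14\Phi_{-1,b}(s)+\lambda\Psi(s).$$

Since $\lambda^i=4^{-2i}$, collecting the terms $\Gamma(e_i,\sigma^js)$ shows that $K(e,\cdot)$ differs by a constant from $\sum_{i\le l}4^{-i}\Phi_{i,e_i}-\Psi$. Hence $K(e,\cdot)\in\mathcal H$.

(2) By Lemma 2,

$$W-K=\kappa\sum_{i=0}^l\lambda^i\chi(e_i,\sigma^is)+\sum_{i=0}^l\lambda^i\big[G(e_i,\sigma^is)-G(e_i,[\sigma^is])\big]-X-Y. \tag{3.3}$$

In the two displayed sums and in $X$, the terms with $i<r$ vanish, because $s_i=e_i$.

Now let $s=e^\pm$, so that $r=l$. The terms $i=l$ of the two displayed sums vanish, since $\sigma^ls=e_l^\pm=[e_l^\pm]$. The remaining terms of $X$ have $j\ge l+2$, hence $\sigma^js=\mathbf 0$, and they vanish too. A nonzero term of $Y$ would need $i\le l$, hence $j\le l-w$. But then $\sigma^js$ and $\sigma^je^-$ share their first $w$ letters. Thus $W=K$.

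(3) Here $\chi(e_r,\sigma^rs)=1$, so the first term of (3.3) lies between $\kappa\lambda^r$ and $\frac{16}{15}\kappa\lambda^r$.

Truncating a word changes $G$ by at most $\rho^{w-1}$. This is clear for a link. For a digit $b$, it holds because $G(b,s)$ is $1$-Lipschitz in $\gamma_0(\sigma s)$ when $s_0$ is fixed. The second term of (3.3) is therefore at most $\frac{16}{15}\rho^{w-1}\lambda^r\le\frac14\kappa\lambda^r$ in absolute value.

Finally, only the indices $i\ge r$ contribute to $X$, and only the indices $j>r-w$ contribute to $Y$. Summing the geometric series gives

$$|X|\le12\cdot4^{-k}\lambda^r,\qquad|Y|\le12\cdot4^{-k}\lambda^{r-w}.$$

Hence $|X|+|Y|\le\frac14\kappa\lambda^r$, and the claim follows. $\square$

Combining Lemma 2 and Proposition 2, we obtain

$$|K(e,s)|\le4\lambda^r\ \text{ for all } s,\qquad K(e,s)\ge2\kappa\lambda^r\ \text{ for } s>e^+. \tag{3.4}$$

### 3.3. A nonnegative factorization of linear size

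The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices of which it is the sum. It is subadditive. It is unchanged when rows and columns are multiplied by positive numbers, or when zero rows and columns are added.

**Lemma 3.** *A matrix $A$ of rank at most $m$, whose entries lie in $[a,Ra]$ for some $a>0$, has nonnegative rank at most $(mR+2)^m$.*

*Proof.* We may assume that $a=1$ and that the rank equals $m$. Choose $m$ rows spanning a parallelepiped of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus $A_{ij}=\langle u_i,v_j\rangle$ with $u_i\in[-1,1]^m$ and $v_j\in[1,R]^m$.

Rounding each coordinate of $v_j$ up or down to a multiple of $1/m$, we write $v_j$ as a convex combination $\sum_\omega t_{j\omega}\,\omega$ of grid points. Every point $\omega$ used for $v_j$ satisfies $\langle u_i,\omega\rangle\ge A_{ij}-1\ge0$ for all $i$. At most $(mR+2)^m$ grid points are used altogether, and $A_{ij}=\sum_\omega\langle u_i,\omega\rangle\,t_{j\omega}$. $\square$

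We now fix $n$ and assign a rapidly decreasing cost to the vertices. For a parameter $\Delta\ge2$, set

$$\Delta_j:=\Delta^{100^{\,n-j}}\quad(0\le j\le n),\qquad\theta(s):=\prod_{j=0}^n\Delta_j^{-2s_j}\in(0,1]\quad(s\in\mathcal W_n).$$

Since $46/99<1/2$, we have

$$\prod_{j>i}\Delta_j^{46}\le\Delta_i^{1/2},\qquad\text{hence}\qquad s<s'\ \Longrightarrow\ \theta(s)\ge\Delta\,\theta(s'). \tag{3.5}$$

For $e\in\mathcal E_n$, let $\zeta_e:=\theta(e^+)/\theta(e^-)\le1/\Delta$ and $\alpha_e:=\ell_e/(1-\zeta_e)\in[g\lambda^n,2]$. Define the matrix

$$M(e,s):=W(e,s)+\alpha_e\,\frac{\theta(s)-\theta(e^+)}{\theta(e^-)},\qquad e\in\mathcal E_n,\ s\in\mathcal W_n. \tag{3.6}$$

The choice of $\alpha_e$ ensures that $M(e,e^\pm)=0$.

**Proposition 3.** *There is an absolute constant $C$ such that, for every $n$ and for $\Delta$ large enough in terms of $n$, the matrix $M$ is nonnegative and has nonnegative rank at most $C(n+1)$.*

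*Proof.* Let $m=\dim\mathcal H$. In this proof, the constants in $O(\cdot)$ may depend on $n$ but not on $\Delta$.

*Step 1: a telescoping sum.* Let $e$ have depth $l$. For $i\le l$, consider the hybrid word

$$s^{(i)}:=(e_0,\dots,e_{i-1},\sigma^is)\in\mathcal W_n,$$

and set $K_i(e,s):=K(e,s^{(i)})$ and $R_i(e,s):=(W-K)(e,s^{(i)})$. By Proposition 2(1), each row of $K_i$ has the form $f\circ\sigma^i$ with $f\in\mathcal H$. Hence $K_i$ has rank at most $m$.

Denoting by $(e^-)_j$ the letters of the word $e^-$, let

$$\pi_j:=\Delta_j^{(e^-)_j-s_j},\qquad D_i:=\prod_{j<i}\pi_j,\qquad Z_i:=\prod_{j=i}^n\pi_j^2=\frac{\theta(s^{(i)})}{\theta(e^-)}.$$

These are positive rank-one matrices in $(e,s)$. By (3.5), $\Delta_i^{-1/2}\le Z_{i+1}\le\Delta_i^{1/2}$. Finally, set

$$F_i:=D_i\big(K_i+\alpha_e(Z_i-\zeta_e)\big).$$

Then $M=R_0+F_0$, and therefore

$$M=\sum_{i<l}\big[(R_i-R_{i+1})+(F_i-F_{i+1})\big]+R_l+F_l. \tag{3.7}$$

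For each $i\in\{0,\dots,n\}$, we consider two kinds of rectangles in $\mathcal E_n\times\mathcal W_n$.

- *First kind:* the rows have depth greater than $i$ and a given digit $e_i=b$. The columns have a given letter $s_i=a$.
- *Second kind:* the rows have depth $i$ and a given link $\beta$. The columns satisfy one given condition among $\sigma^is<\beta^-$, $\ \sigma^is\in\{\beta^-,\beta^+\}$, and $\sigma^is>\beta^+$.

The last three conditions cover all columns, because $s^{(i)}$ cannot lie strictly between $e^-$ and $e^+$. There are at most $600(n+1)$ rectangles, and (3.7) expresses $M$ as a sum of two matrices supported on each of them.

We show that each of these matrices either vanishes or, after division by a positive rank-one matrix, satisfies the assumptions of Lemma 3 on its rectangle with absolute constants. This will complete the proof.

*Step 2: rectangles of the first kind.* A direct computation and Lemma 2 give

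$$R_i-R_{i+1}=\lambda^iG(b,\sigma^is)-K_i+K_{i+1},$$

$$B:=\frac{F_i-F_{i+1}}{D_i}=K_i-\pi_iK_{i+1}+\alpha_e(\pi_i^2-\pi_i)Z_{i+1}-\alpha_e\zeta_e(1-\pi_i).$$

As $\pi_i=\Delta_i^{b-a}$ is constant on the rectangle, both matrices have rank at most $2m+2$. If $a=b$, then $s^{(i)}=s^{(i+1)}$ and $\pi_i=1$, so both vanish.

Assume $a\ne b$. Then $r(e,s^{(i)})=i$ and $r(e,s^{(i+1)})\ge i+1$. Proposition 2 gives $\frac12\kappa\lambda^i\le R_i\le2\kappa\lambda^i$ and $0\le R_{i+1}\le\frac18\kappa\lambda^i$, so that

$$\tfrac38\kappa\lambda^i\le R_i-R_{i+1}\le2\kappa\lambda^i .$$

For $B$ there are two cases.

- If $a>b$, then $\pi_i\le1/\Delta$ and $\pi_iZ_{i+1}\le\Delta^{-1/2}$, so $B=K_i+O(\Delta^{-1/2})$. Since $s^{(i)}>e^+$, (3.4) shows that $\kappa\lambda^i\le B\le5\lambda^i$ for large $\Delta$.
- If $a<b$, then $\pi_i\ge\Delta$ and $\pi_iZ_{i+1}\ge\Delta^{1/2}$. Dividing by the positive rank-one matrix $\alpha_eZ_i=\alpha_e\pi_i^2Z_{i+1}$ gives $B/(\alpha_eZ_i)=1+O(\Delta^{-1/2})$, which lies in $[\frac12,2]$ for large $\Delta$.

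*Step 3: rectangles of the second kind.* Here $i=l$, and the matrices

$$R_l=\lambda^lG(\beta,\sigma^ls)-K_l,\qquad B':=F_l/D_l=K_l+\alpha_e(Z_l-\zeta_e)$$

have rank at most $m+2$.

If $\sigma^ls\in\{\beta^-,\beta^+\}$, then $s^{(l)}=e^\pm$. Proposition 2(2) gives $R_l=0$ and $B'=M(e,e^\pm)=0$.

On the two other rectangles, $\frac12\kappa\lambda^l\le R_l\le2\kappa\lambda^l$, and $B'$ is treated as before.

- If $\sigma^ls>\beta^+$, then $0<Z_l\le\zeta_e\le1/\Delta$, so $B'=K_l+O(1/\Delta)$. By (3.4), $\kappa\lambda^l\le B'\le5\lambda^l$ for large $\Delta$.
- If $\sigma^ls<\beta^-$, then $Z_l\ge\Delta$, so $B'/(\alpha_eZ_l)=1+O(1/\Delta)$, which lies in $[\frac12,2]$ for large $\Delta$. $\square$

*Remark 1.* The bound of Lemma 3 is exponential in the rank. This is why $W$ has to be replaced with $K$ in the terms $F_i$. The remainder $W-K$ causes no difficulty, since it is nonnegative on both sides of each edge and needs no help from the cost $\theta$.

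## 4. Exponentially long trajectories of the null space flow

We now state the main result.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following properties.*

1. *For every large enough $q$, there exist a nondegenerate linear program with at most $q$ constraints and a strictly feasible initial point such that $S_{\rm null}\ge2^{c_0q}\operatorname{diam}P$.*
2. *For every large enough $d$, there exist a strictly convex quadratic function $J$ on $P=[0,1]^d$ and an initial point in $P$ such that $S_{\rm null}\ge2^{c_0d}\operatorname{diam}P$.*

*Proof.* Given a large $d$, let $n$ be the largest integer such that $N:=d-n-2\ge C(n+1)$. Then $n$ is at least a fixed positive multiple of $d$. By Proposition 3, after padding with zeros and rescaling,

$$M(e,s)=\langle A(e),V(s)\rangle,\qquad A(e)\in\mathbb R_+^N,\quad V(s)\in[0,1]^N.$$

*Step 1: lifting the curve.* We follow Yannakakis [21]. Write the points of $\mathbb R^d$ as $x=(x',x'',y)\in\mathbb R^{n+1}\times\mathbb R\times\mathbb R^N$. For $\varepsilon\in(0,1)$ to be chosen, set

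$$p(s):=\big(\gamma(s),\varepsilon\theta(s),\varepsilon V(s)\big)\in[0,1]^d,\qquad J_0(x):=x''/\varepsilon .$$

Let $\mathcal A$ be the affine hull of the points $p(s)$, $s\in\mathcal W_n$, and let $Q:=\mathcal A\cap[0,1]^d$. For each $e\in\mathcal E_n$, the identity

$$\langle v_e,x'-\gamma(e^+)\rangle+\alpha_e\frac{J_0(x)-\theta(e^+)}{\theta(e^-)}=\frac1\varepsilon\langle A(e),y\rangle \tag{4.1}$$

holds at every $p(s)$ by (3.6), hence on all of $\mathcal A$. Its left-hand side is therefore nonnegative on $Q$, and it vanishes on the segment $[p(e^-),p(e^+)]$.

*Step 2: subdivision.* Let $\tau:=1/(2\operatorname{Card}\mathcal E_n)$. Subdivide the edges of the lifted polygon, obtaining successive points $p_0,\dots,p_L\in Q$ which include all its vertices, so finely that

$$\sum_j\|p'_{j+1}-p'_j\|^2\le\tau^2/2 .$$

The number $L$ does not depend on $\varepsilon$. The levels $\theta_j:=J_0(p_j)$ are strictly decreasing and at most $1$. Set $\eta:=2\varepsilon d$, and fix $\varepsilon$ so small that

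$$\sum_j\|p_{j+1}-p_j\|^2+2L\eta\le\tau^2. \tag{4.2}$$

Let $x\in Q$ satisfy $J_0(x)\le\theta_j$, and let $e$ be the edge containing $[p_j,p_{j+1}]$. Subtracting (4.1) at $p_j$ from (4.1) at $x$ gives $\langle v_e,x'-p'_j\rangle\ge0$. The vector $p'_{j+1}-p'_j$ is a positive multiple of $v_e$, and the other coordinates of $p_{j+1}-p_j$ are at most $\varepsilon$ in absolute value. Hence $\langle p_{j+1}-p_j,x-p_j\rangle\ge-\eta/2$.

By compactness, there is $\nu\in(0,\frac12)$ such that, for all $j<L$,

$$\operatorname{dist}(x,Q)\le\nu,\ \ J_0(x)\le\theta_j+2\nu\quad\Longrightarrow\quad\langle p_{j+1}-p_j,x-p_j\rangle\ge-\eta. \tag{4.3}$$

*Step 3: the linear program.* We work in the Euclidean space $\mathcal A$. For small positive numbers $r_i^\pm$, let

$$P:=\{x\in\mathcal A\mid-r_i^-\le x_i\le1+r_i^+,\ i=1,\dots,d\},$$

where constraints that are constant on $\mathcal A$ are discarded. All points of $Q$ are strictly feasible. If the $r_i^\pm$ are small enough, $P$ lies within distance $\nu$ of $Q$.

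Constraints with linearly dependent gradients can be saturated simultaneously only if the $r_i^\pm$ satisfy a nontrivial affine equation. We choose them outside these finitely many hyperplanes, so that the constraints are qualified on $P$.

Next, choose an affine function $J$ with $|J-J_0|<\nu$ on $P$, whose gradient does not lie in the span of fewer than $\dim\mathcal A$ constraint gradients. At a minimizer, the KKT conditions then require $\dim\mathcal A$ positive multipliers. This also forces uniqueness, so the program is nondegenerate.

*Step 4: the quadratic program.* Here $P:=[0,1]^d$ and

$$J(x):=J_0(x)+R\operatorname{dist}(x,\mathcal A)^2+\frac{\nu}{2d}\|x\|^2 .$$

If $x\in P$ and $J(x)\le\theta_j+\nu$, then $J_0(x)\le\theta_j+\nu$. Since $J_0\ge0$ on $P$, we also have $\operatorname{dist}(x,\mathcal A)^2\le2/R$. By compactness, this implies $\operatorname{dist}(x,Q)\le\nu$ once $R$ is large enough.

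*Step 5: conclusion.* In both problems, $J(p_j)<\theta_j+\nu$, and every $x\in P$ with $J(x)\le\theta_j+\nu$ satisfies the premise of (4.3). Lemma 1 thus applies with the levels $\theta_j+\nu$. By (4.2), the trajectory issued from $p_0$ passes within distance $\tau$ of all the vertices $p(s)$, in order. By (3.2),

$$S_{\rm null}\ge(11/10)^n-2\tau\operatorname{Card}\mathcal E_n=(11/10)^n-1 .$$

In both cases $\operatorname{diam}P\le2\sqrt d$. This proves (2). The linear program has at most $2d$ constraints, so (1) follows by taking $d=\lfloor q/2\rfloor$. $\square$

*Remark 2.* By Theorem 1 and Proposition 1(1), the supremum of $S_{\rm null}/\|x_0-x^*\|$ over nondegenerate linear programs with at most $q$ constraints and feasible points $x_0\ne x^*$ is $2^{\Theta(q)}$. In view of Proposition 1(2), this ratio admits a weakly polynomial bound but no strongly polynomial one.

## 5. Comparison with the method of slack variables

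Unlike the null space flow, the flow (2.2) depends on the scaling of the constraints. We first show that some scaling makes a given trajectory almost straight.

**Lemma 4.** *Consider a nondegenerate linear program, a strictly feasible point $x_0$, and $\varepsilon>0$. The constraints can be multiplied by positive constants so that $S_{\rm slack}\le(1+\varepsilon)\|x_0-x^*\|$.*

*Proof.* Let $h_1,\dots,h_d$ be the constraints saturated at $x^*$, with multipliers $\mu_i>0$. The functions $y_i=-\mu_ih_i(x)$ form a system of affine coordinates, in which $J=J(x^*)+\sum_iy_i$.

For $i\le d$, replace $h_i$ with $(2\mu_i/\eta)h_i$, where $\eta>0$ is small. In the coordinates $y$, the metric in (2.2) becomes $\eta^{-1}\operatorname{diag}(1/y_i)+H_0(y)$, with $H_0$ independent of $\eta$. The other constraints are strictly satisfied on the segment $[0,y(0)]$, so $H_0$ is smooth on a compact neighborhood $\mathcal N$ of that segment.

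In the time variable $\tau=\eta t$, equation (2.2) reads $(\mathrm I+\eta\operatorname{diag}(y)H_0(y))\,y'=-y$. For small $\eta$, this gives

$$y'=-y+O(\eta\|y\|^2)\qquad\text{on }\mathcal N .$$

As long as $y$ remains in $\mathcal N$, it follows that $\|y(\tau)\|\le e^{-\tau/2}\|y(0)\|$. The deviation $u=y-e^{-\tau}y(0)$ then satisfies $u(0)=0$ and $u'=-u+O(\eta e^{-\tau})$, whence

$$\|u\|+\|u'\|=O\big(\eta(1+\tau)e^{-\tau}\big).$$

For small $\eta$, the trajectory therefore never leaves $\mathcal N$. Returning to the variable $x$, its length is $\|x_0-x^*\|+O(\eta)$. $\square$

For the opposite separation, we use a Klee–Minty cube [13] with an exponential parametric path, a phenomenon that goes back to Murty [17]. When started near a vertex, the flow (2.2) follows this path. Similar limits of entropic flows appear in [18].

**Theorem 2.** *Let $\varepsilon>0$.*

1. *For every large enough $q$, there exist a nondegenerate linear program with at most $q$ constraints and a strictly feasible $x_0$ such that*
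$$S_{\rm slack}\le(1+\varepsilon)\|x_0-x^*\|,\qquad S_{\rm null}\ge2^{c_0q}\|x_0-x^*\| .$$
2. *For every $d\ge2$, there exist a nondegenerate linear program with $2d$ constraints and a strictly feasible $x_0$ such that*
$$S_{\rm null}\le(1+\varepsilon)\|x_0-x^*\|,\qquad S_{\rm slack}\ge\tfrac13\,2^d\|x_0-x^*\| .$$

*Proof.* (1) Apply Lemma 4 to the program of Theorem 1(1). The rescaling does not change $S_{\rm null}$.

(2) We minimize $J(x)=x_d$ over

$$P=\{x\in\mathbb R^d\mid|x_1|\le1,\ \ |x_j|\le1+x_{j-1}/3\ \text{ for }j=2,\dots,d\}.$$

On $P$ we have $|x_j|\le3/2$, so at most one constraint of each pair is saturated at any point. Qualification follows from the triangular structure.

Let $x^+$ be the vertex with coordinates $x_j^+=\frac32(1-3^{-j})$. The solution $x^*$ is obtained from $x^+$ by changing the sign of the last coordinate, and its multipliers are $3^{j-d}>0$. The program is thus nondegenerate, and $\|x^+-x^*\|<3$.

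Consider the linear forms

$$\Lambda_\tau(x):=\tau x_d-\sum_{j<d}6^{j-d}x_j .$$

Maximize $\Lambda_\tau$ over $P$ successively in $x_d,x_{d-1},\dots$ When $x_j$ is reached, its coefficient is $6^{j-d}\tau_j$, where

$$\tau_d=\tau,\qquad\tau_{j-1}=2|\tau_j|-1 .$$

For $\tau=1$, all the $\tau_j$ equal $1$, and $x^+$ is the only maximizer.

For $j\ge2$ and $0\le k\le2^{j-1}$, the recursion sends $1-k2^{2-j}$ to $1-k'2^{3-j}$, where $k'=\min(k,2^{j-1}-k)$ has the same parity as $k$. Hence, for $\tau^{(k)}:=1-k2^{2-d}$ with $0\le k\le2^{d-1}$, we get $\tau_1=(-1)^k$. Every maximizer of $\Lambda_{\tau^{(k)}}$ therefore has first coordinate $(-1)^k$.

For $R>0$, let $x_0$ be the minimizer of $\varphi-R\Lambda_1$ on $P$. It is strictly feasible. By (2.3), the slack variable trajectory at time $R(1-\tau)$ minimizes $\varphi-R\Lambda_\tau$. Since $\varphi$ is bounded on $P$, the cluster points of these minimizers as $R\to\infty$ maximize $\Lambda_\tau$. Thus $x_0\to x^+$, and the first coordinate at time $R(1-\tau^{(k)})$ tends to $(-1)^k$. It follows that

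$$\liminf_{R\to\infty}S_{\rm slack}\ge2^d .$$

The null space flow from $x_0$ only decreases the last coordinate, until it meets the boundary at a point $\hat x$. This point tends to $x^*$ as $R\to\infty$. By Proposition 1(1),

$$S_{\rm null}\le\|x_0-\hat x\|+4^d\|\hat x-x^*\|\ \longrightarrow\ \|x^+-x^*\| .$$

Since $\|x_0-x^*\|\to\|x^+-x^*\|<3$, both inequalities hold for $R$ large enough. $\square$

*Remark 3.* The scaling in Lemma 4 uses the multipliers at the solution, so it is not a practical tuning rule. Theorem 2 is a worst-case statement, and it is consistent with the experiments of [9].

## 6. Conclusion and perspectives

Following the best admissible direction at every point guarantees only an exponential bound on the length of the path. This is already so for nondegenerate linear programs and for convex quadratic programs with bound constraints. In the worst case, the null space flow and the slack variable flow are incomparable in length.

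Some questions remain. Our constant $c_0$ is extremely small, because of Lemma 3, and we do not know the true base of the exponential. Nor do we know whether the linear dependence on the bit size in Proposition 1(2) is sharp. Finally, our statements concern continuous trajectories with a feasible initial point. It would be interesting to know whether a bound in terms of the bit size persists from infeasible points, where the range space step $\xi_C$ comes into play.
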